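# The degree of uniform approximation of mixed smoothness classes by sets of bounded pseudo-dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The width $\rho_n$ of Maiorov and Ratsaby measures approximation by sets of pseudo-dimension $n$, with no continuity condition on the choice of the approximant. We determine it for the Sobolev classes $W_p^r$ of mixed smoothness on the $d$-torus in the uniform norm. For all $d\ge2$, $1<p\le\infty$ and $r>\max(1/p,1/2)$,
$$\rho_n(W_p^r,L_\infty)\asymp (n\log\log n)^{-r}(\log n)^{(d-1)r+1/2}.$$
This is smaller than the entropy numbers by the factor $(\log\log n)^r$. For $p\le2$ it is also smaller in order than the error of every continuous method with $n$ parameters. The proof rests on two general theorems in $\mathbb R^m$. One bounds the volume of the part of an arbitrary subspace that lies uniformly close to a set of pseudo-dimension $n$. The other lowers the pseudo-dimension of a finite net by perturbing its elements.

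## 1. Introduction

We begin with notation. Logarithms are to base 2. The letters $c,C$ denote positive constants whose values may change. They are absolute in statements about $\mathbb R^m$, and otherwise may depend on the parameters of the function class. The same applies to $\lesssim$ and $\asymp$. Vectors in $\mathbb R^m$ are regarded as functions on $\{1,\dots,m\}$, and $B_q^m$ is the unit ball of $l_q^m$. All functions are real. Unless another norm is named, distances and widths refer to the supremum norm, and
$$\operatorname{dist}(F,H)=\sup_{f\in F}\inf_{h\in H}\|f-h\|_\infty .$$
We put $\operatorname{sgn}x=1$ for $x>0$ and $\operatorname{sgn}x=-1$ otherwise.

**Definition 1** (*VC-dimension and pseudo-dimension*). A set $H$ of functions shatters a finite set $I$ at the levels $t\in\mathbb R^I$ if the vectors $(\operatorname{sgn}(h(j)-t_j))_{j\in I}$, $h\in H$, exhaust $\{-1,1\}^I$. The pseudo-dimension $\dim_p(H)$ is the largest size of a set shattered at some levels. The dimension $VC(H)$ is the largest size of a set shattered at $t=0$.

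These dimensions control the number of examples needed to learn an element of $H$. We ask how well such sets can approximate a given class. We first recall the classical quantities with which the answer is to be compared.

The Kolmogorov width $d_n(F)$ is the least distance from $F$ to a subspace of dimension $n$. The entropy number $\varepsilon_n(F)$ is the least distance from $F$ to a set of $2^n$ points. The Alexandrov width, in the form used in [11], is $a_n(F)=\inf\sup_{f\in F}\|f-M(S(f))\|_\infty$, where the infimum is over continuous maps $S:F\to\mathbb R^n$ and arbitrary maps $M$. The Bernstein width $b_n(F)$ is the supremum of the radii of the centred balls of $(n+1)$-dimensional subspaces contained in $F$. For compact $F$ one has $b_n\le a_n\le d_n$, cf. [7], and a comparison of volumes gives $b_n\le4\varepsilon_n$.

**Definition 2** (*Classes of mixed smoothness*). For $\kappa\in\mathbb Z^d$ let $\pi(\kappa)=\prod_i\max(1,|\kappa_i|)$. Let $\Lambda^s$ be the Fourier multiplier $\pi(\kappa)^s$ on the torus $\mathbb T^d$ with normalized measure. Then
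$$W_p^r=\{\Lambda^{-r}\varphi:\|\varphi\|_p\le1\}.$$

Let $d\ge2$ and $1<p\le\infty$. The following upper bounds are due to Temlyakov and Belinsky, cf. [1] and [18, (1.2), (1.6)]:
$$\varepsilon_n(W_p^r,L_2)\lesssim n^{-r}(\log n)^{(d-1)r},\qquad r>(1/p-1/2)_+,\tag{1}$$
$$\varepsilon_n(W_p^r)\lesssim n^{-r}(\log n)^{(d-1)r+1/2},\qquad r>\max(1/p,1/2).\tag{2}$$
The necessity of the extra $\sqrt{\log n}$ is a form of the small ball problem for the Brownian sheet. It was established for $d=2$ in the 1990s, cf. [17, 18]. For $d\ge3$ it was proved recently by Bilyk, Neumayer and Ullrich [2], and for $p=\infty$ by Malykhin and Temlyakov [14]. Thus (2) is sharp. From this line of work we shall use the relation
$$d_n(W_2^r)\asymp n^{-r}(\log n)^{(d-1)r+1/2},\qquad r>1/2.\tag{3}$$
See [9] for the upper bound, [17] for the lower bound when $d=2$, and [2] when $d\ge3$.

## 2. The $\rho_n$ width

Maiorov and Ratsaby [11, 12] proposed to drop the continuity requirement in $a_n$ and to bound the capacity of the approximating set instead.

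**Definition 3** (*The widths $\rho_n^P$ and $\rho_n^{VC}$*). Put
$$\rho_n^P(F)=\inf_{\dim_p(H)\le n}\operatorname{dist}(F,H),\qquad \rho_n^{VC}(F)=\inf_{VC(H)\le n}\operatorname{dist}(F,H).$$

Clearly $\rho_n^{VC}\le\rho_n^P\le\min(d_n,\varepsilon_n)$. The basic question is how much the new freedom gains. In [11] these widths were estimated for the balls $B_p^m$. For isotropic Sobolev classes there is no gain in order over the Alexandrov width [12]. Dinh Dũng [8] treated mixed smoothness in $L_q$, $1<q<\infty$, and found the order of the entropy numbers. In the uniform norm these results and (2) leave $\rho_n^P(W_p^r)$ between $n^{-r}(\log n)^{(d-1)r}$ and the same quantity multiplied by $\sqrt{\log n}$. We show that neither end is correct.

The lower bounds in [11] are obtained by finding a coordinate cube in $F$ and applying Haussler's packing theorem. By (6) below, this cannot improve the lower end of the gap. Counting the elements of a discretized approximating set, as in Sauer's lemma, loses a factor $(\log n)^r$, which exceeds the whole gap.

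Two earlier results show that cubes are not the only obstruction. Malykhin [13] constructed sets whose width exceeds the bound given by cubes by an arbitrarily large factor. Bourneuf, Kiladjian and Thomassé [4] proved by Ramsey theory that total classifiers extending the halfspaces with a fixed margin have VC-dimension tending to infinity with the ambient dimension. Here we need a sharp quantitative obstruction that holds in every subspace.

## 3. Statement of results

**Theorem 1.** *Let $d\ge2$, $1<p\le\infty$ and $r>\max(1/p,1/2)$. Then, as $n\to\infty$,*
$$\rho_n^{VC}(W_p^r)\asymp\rho_n^P(W_p^r)\asymp\frac{(\log n)^{(d-1)r+1/2}}{(n\log\log n)^r}.$$

The lower bound comes from the next theorem. Its essential feature is that the number of coordinates enters the condition on $N$ only through an iterated logarithm.

**Theorem 2.** *Let $V\subset\mathbb R^m$ be a subspace of dimension $N\ge1$, and let $K=V\cap B_\infty^m$. Let $n\ge1$ and let $H\subset\mathbb R^m$ satisfy $\dim_p(H)\le n$. For $0<\epsilon\le1$,*
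$$\operatorname{vol}\{x\in K:\operatorname{dist}(x,H)<\epsilon\}\le(C\epsilon)^N\left(\frac{\log(4m/N)}{\epsilon}\right)^{Cn}\operatorname{vol}K.\tag{4}$$
*Consequently there are absolute constants $c_0,C_0>0$ with the following property. Suppose that $N\ge C_0\,n\log\log(4m/N)$, that $F\subset K$ has volume at least $\theta^N\operatorname{vol}K$, where $\theta>0$, and that $S\subset\mathbb R^m$ has at most $2^N$ points. Then*
$$\operatorname{dist}(F,H+S)\ge c_0\theta^2.\tag{5}$$

For the upper bound let $u_n(F)=\sup_\mu\varepsilon_n(F,L_2(\mu))$, where $\mu$ runs over the finitely supported probability measures.

**Theorem 3.** *Let $F\subset\mathbb R^m$ be bounded, and let $n,L\ge1$ be integers with $(2\log(2m))^L\le2^n$. Then*
$$\rho_{40n}^P(F)\le2\,\varepsilon_{nL}(F)+15\cdot2^L\,u_n(F).$$

Thus pseudo-dimension $40n$ can do the work of $nL$ bits when the mean square entropy numbers are smaller than the uniform ones by a factor $2^L$.

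Together these theorems give a sharp counterpart of the classical theorem on the width of a ball. For $m=N$ the lower bound is, up to constants, the case $p=q=\infty$ of [11, Theorem 1].

**Corollary 1.** *Let $N\le m\le2^N$ and $n_*=N/\log\log(4m/N)$. Every $N$-dimensional subspace $V\subset\mathbb R^m$ satisfies $\rho_n^P(V\cap B_\infty^m)\ge c_0$ for $1\le n\le n_*/C_0$. For each $0<\epsilon<1$, some such subspace satisfies $\rho_n^P(V\cap B_\infty^m)\le\epsilon$ for $n\ge C_\epsilon n_*$.*

The last result shows that discontinuous selection does improve the order of approximation. It also shows that, relative to Bernstein widths, the gain in Theorem 1 is the largest possible for classes of finite smoothness.

**Corollary 2.** *Let $F$ be a bounded set of functions on $\mathbb T^d$ satisfying a common Hölder condition. Suppose that $b_n(F)\ge n^{-A}$ for some $A$ and all large $n$. Then, for large $n$,*
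$$\rho_n^P(F)\ge c\,b_{\lceil Cn\log\log n\rceil}(F).$$
*For $F=W_p^r$ with $d\ge2$, $1<p\le2$ and $r>1/p$, the two sides have the same order, and*
$$\rho_n^P(W_p^r)\lesssim(\log\log n)^{-r}a_n(W_p^r).$$

## 4. Proofs of the results

We first deduce Theorem 1 from Theorems 2 and 3. Those are proved independently in Sections 4.2 and 4.3.

Pseudo-dimension is not increased by restricting the domain, by adding a fixed function, or by composing with a nondecreasing function. We also use the following standard facts.

**(A)** Carl's inequality [6]. Let $U$ be a compact operator between Hilbert spaces, with singular numbers $\sigma_j$, and let $B$ be the unit ball of its domain. For $\alpha>0$,
$$\varepsilon_n(UB)\le C_\alpha n^{-\alpha}\max_{j\le n}j^\alpha\sigma_j$$
in the norm of the target space. In particular $\varepsilon_n(UB)\le Cn^{-1/2}\|U\|_{HS}$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

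**(B)** Haussler's bound [10]. Let $H\subset[-1,1]^m$ have pseudo-dimension at most $n$, where $n\ge1$. For every probability measure $\mu$ and $0<\delta\le1$, the set $H$ is covered by $(2/\delta)^{Cn}$ balls of radius $\delta$ in $L_2(\mu)$.

### 4.1. Proof of Theorem 1

Let $T_k$ be the space of real trigonometric polynomials with frequencies in $\{\pi(\kappa)\le2^k\}$. Its dimension is $N_k\asymp2^kk^{d-1}$. The first lemma puts (3) in the form we need.

**Lemma 1.** *For all large $k$ there is a subspace $V\subset T_k$ with $\dim V\ge cN_k$ on which $\|f\|_\infty\ge c\sqrt k\,\|f\|_2$.*

**Proof.** Let $B_k$ be the $L_2$ unit ball of $T_k$. Splitting the Fourier series into three parts gives
$$W_2^1\subset T_k+2^{-k}B_{k+l}+2^{-(k+l)/4}W_2^{3/4}.$$
By (3),
$$c2^{-k}\sqrt k\le d_{3N_k}(W_2^1)\le2^{-k}d_{N_k}(B_{k+l})+C2^{-l/4}2^{-k}\sqrt k .$$
Fix a constant $l$ so large that this implies $d_{N_k}(B_{k+l})\ge c\sqrt k$.

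Put $j=\lfloor N_k/4\rfloor$, which is at least a fixed proportion of $N_{k+l}$. Apply Pisier's theorem on regular ellipsoids [16, Theorem 7.13] to $(T_{k+l},\|\cdot\|_\infty)$. It gives a Euclidean norm $|\cdot|$, a subspace $Y_1$ of dimension at most $j$, and a subspace $Y_2$ of codimension at most $j$, such that
$$\operatorname{dist}(f,Y_1)\le C|f|\quad(f\in T_{k+l}),\qquad |f|\le C\|f\|_\infty\quad(f\in Y_2).$$
Diagonalize $|\cdot|^2$ with respect to $\|\cdot\|_2^2$. We obtain an $L_2$-orthogonal decomposition $T_{k+l}=Y'\oplus Y''$ with $\dim Y'=2j$, and a number $\sigma$, such that $|f|\ge\sigma\|f\|_2$ on $Y'$ and $|f|\le\sigma\|f\|_2$ on $Y''$.

The space $Y'+Y_1$ has dimension at most $N_k$ and approximates $B_{k+l}$ within $C\sigma$. Hence $\sigma\ge c\sqrt k$. The space $V=Y'\cap Y_2$ has dimension at least $j$, and it proves the lemma with $k+l$ in place of $k$. $\square$

**Proof of Theorem 1** (*Lower bound*). Since $W_\infty^r\subset W_p^r$, it is enough to bound $\rho_n^{VC}(W_\infty^r)$ for $r>1/2$.

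*Step 1: a subset of $W_4^r$ of large volume.* Take $V$ from Lemma 1 and put $N=\dim V$. By Bernstein's inequality there is a grid $X\subset\mathbb T^d$ of $m\le C2^{kd}$ points such that $\|f\|_\infty\le2\max_X|f|$ on $T_k$. Restriction to $X$ identifies $V$ with a subspace of $\mathbb R^m$. Let $B$ be the $L_2$ unit ball of $V$. Then
$$K=\{f\in V:\max\nolimits_X|f|\le1\}\subset Ck^{-1/2}B.$$

Each point evaluation has norm at most $\sqrt{N_k}\le C\sqrt N$ on $(V,\|\cdot\|_2)$. If $f$ is uniformly distributed in $B$, it follows that $\mathbb P(|f(x)|>t)\le2e^{-ct^2}$ for every $x$. So on at least half of the volume of $B$ we have both $\|f\|_4\le C$ and $\|f\|_\infty\le C\sqrt k$. Bernstein's inequality for hyperbolic crosses [9, Chapter 2] gives $\|\Lambda^rf\|_4\le C2^{kr}\|f\|_4$ on $T_k$. Multiplying this part of $B$ by $c2^{-kr}$, we obtain a set $F\subset W_4^r\cap V$ and a number
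$$R\asymp2^{-kr}\sqrt k$$
such that $\|f\|_\infty\le R$ on $F$ and $\operatorname{vol}F\ge\theta^N\operatorname{vol}(RK)$. Here $\theta>0$ does not depend on $k$.

We have $\log\log(4m/N)\lesssim\log k$. Hence (5) gives a constant $0<c_1\le1$ such that
$$\operatorname{dist}(F,H+S)\ge c_1R\quad\text{if }\ \dim_p(H)\le n_k:=\lfloor cN_k/\log k\rfloor\ \text{ and }\ |S|\le2^N .$$

*Step 2: passage to $W_\infty^r$.* We interpolate $L_4$ between $L_2$ and $L_\infty$, as is done for entropy numbers in [14]. Cutting a function of $L_4$-norm at most one at height $t$ gives $W_4^r\subset tW_\infty^r+t^{-1}W_2^r$. Write each $f\in F$ accordingly as $tf'+t^{-1}f''$.

By (2), $W_2^r$ can be divided into $2^N$ sets of diameter at most $C_1R$. Divide $F$ according to which of them contains $f''$, and let $S$ contain one element of each nonempty part. If $s\in S$ lies in the same part as $f$, then
$$f-s=2tg+w,\qquad g=(f'-s')/2\in W_\infty^r,\qquad\|w\|_\infty\le C_1R/t.$$
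Fix $t=\max(2,2C_1/c_1)$. Then $\|w\|_\infty\le c_1R/2$, and therefore $\|g\|_\infty\le R$. Let $G=\{g\in W_\infty^r:\|g\|_\infty\le R\}$. If $\dim_p(H)\le n_k$, Step 1 yields
$$c_1R\le\operatorname{dist}(F,2tH+S)\le2t\operatorname{dist}(G,H)+c_1R/2 .$$
Thus $\rho_{n_k}^P(G)\ge c_2R$, with $c_2=c_1/(4t)$.

*Step 3: passage to VC-dimension.* Suppose that $VC(H)\le n$ and $\operatorname{dist}(W_\infty^r,H)<\epsilon$. Take $k$ so large that $R\le1$. Put $J=\lceil4/c_2\rceil$ and $\tau_i=-R+2Ri/J$ for $1\le i\le J$. For $g\in G$ we have $(g-\tau_i)/2\in W_\infty^r$. Choose $h_i\in H$ within $\epsilon$ of this function. Then $h_i$ has the sign of $g-\tau_i$ wherever $|g-\tau_i|\ge2\epsilon$. Consequently
$$\tilde h=-R+\frac{2R}J\sum_{i=1}^J\mathbf 1_{\{h_i>0\}}$$
satisfies $\|g-\tilde h\|_\infty\le2\epsilon+2R/J\le2\epsilon+c_2R/2$.

By Sauer's lemma, the functions $\tilde h$ have at most $(ev/n)^{nJ}$ restrictions to any $v\ge n$ points. Their pseudo-dimension is therefore at most $C_2n$. If $C_2n\le n_k$, Step 2 gives $\epsilon\ge c_2R/4$. For large $n$, the least admissible $k$ satisfies
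$$2^k\asymp\frac{n\log\log n}{(\log n)^{d-1}},$$
and $R$ then has the asserted order. $\square$

The same bound holds if errors are measured by the essential supremum. Indeed, the argument uses only the values of the approximants on $X$. By compactness, finitely many elements of $H$ suffice, and some translate of $X$ avoids their exceptional null sets.

**Lemma 2.** *Under the assumptions of Theorem 1, the functions in $W_p^r$ satisfy a common Hölder condition, and*
$$u_n(W_p^r)\lesssim n^{-r}(\log n)^{(d-1)r}.\tag{6}$$

**Proof.** Choose $\beta$ with $1/2<\beta<r-(1/p-1/2)_+$. Since $W_p^r=\Lambda^{-\beta}W_p^{r-\beta}$ and $W_p^{r-\beta}$ is bounded in $L_2$, we have $W_p^r\subset CW_2^\beta$. The Cauchy–Schwarz inequality for the Fourier series gives a Hölder condition of any positive order less than $\min(1,\beta-1/2)$. The same factorization gives
$$u_{2n}(W_p^r)\le\varepsilon_n(W_p^{r-\beta},L_2)\,u_n(W_2^\beta).$$

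The decreasing rearrangement of the numbers $\pi(\kappa)^{-\beta}$ is $\lambda_j\asymp j^{-\beta}(\log 2j)^{(d-1)\beta}$. Fix $\mu$ and consider $\Lambda^{-\beta}:L_2\to L_2(\mu)$. The real orthonormal trigonometric system is bounded by $\sqrt2$. After removing an operator of rank at most $j$, the squared Hilbert–Schmidt norm is thus at most $2\sum_{i>j}\lambda_i^2\lesssim j\lambda_j^2$. It follows that $\sigma_{2j}\lesssim\lambda_j$, uniformly in $\mu$. By (A), $u_n(W_2^\beta)\lesssim\lambda_n$. Together with (1) this proves (6). $\square$

**Proof of Theorem 1** (*Upper bound*). Divide $\mathbb T^d$ into $m\le n^C$ cubes, on each of which every $f\in W_p^r$ oscillates by at most $n^{-r}$. Let $F\subset\mathbb R^m$ consist of the vectors of values at the centres. Apply Theorem 3 with $L=\lfloor\frac14\log\log n\rfloor$. Its hypothesis holds for large $n$.

Extend the approximating vectors to functions constant on the cubes. This preserves the pseudo-dimension, because a shattered set cannot contain two points of one cube. By (2) and (6),
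$$\rho_{40n}^P(W_p^r)\lesssim n^{-r}+(nL)^{-r}(\log n)^{(d-1)r+1/2}+n^{-r}(\log n)^{(d-1)r+1/4}.$$
The middle term dominates, and the theorem follows by monotonicity. $\square$

### 4.2. Proof of Theorem 2

Give $\{-1,1\}^N$ the uniform measure. Every scalar or vector valued function $Z$ on it has a unique martingale expansion
$$Z(y)=\mathbb EZ+\sum_{i=1}^Ny_iZ_i(y),$$
where $Z_i$ depends only on $y_1,\dots,y_{i-1}$. The map $Z\mapsto Z_i$ is linear. If $Z$ is scalar, choosing $y_i=\operatorname{sgn}Z_i$ successively produces a point $y$ with
$$Z(y)-\mathbb EZ=\sum_{i=1}^N|Z_i(y)|.\tag{7}$$
We shall apply this to a martingale of signed measures, which takes the place of the coordinate cube in [11].

**Lemma 3.** *For every convex body $D\subset\mathbb R^N$ there is a map $z:\{-1,1\}^N\to D$ whose martingale expansion satisfies*
$$|\det(z_1(y),\dots,z_N(y))|\ge8^{-N}\operatorname{vol}D\qquad\text{for every }y.$$

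**Proof.** We use induction, the case $N=0$ being trivial. Let $\phi(t)$ be the $(N-1)$-dimensional volume of the section of $D$ on which the first coordinate equals $t$. By the Brunn–Minkowski inequality, $\phi$ is log-concave. Let $M=\max\phi$ and $[a,b]=\{\phi\ge M/2\}$. For $j\ge1$, log-concavity shows that $\{\phi\ge2^{-j}M\}$ has length at most $j(b-a)$. Hence
$$\operatorname{vol}D\le\sum_{j\ge1}2^{-j}Mj(b-a)=2M(b-a).$$
Let $z^-$ and $z^+$ be the maps given by induction in the sections at $a$ and $b$. Put $z(\pm1,y_2,\dots,y_N)=z^\pm(y_2,\dots,y_N)$. The first coordinate of $z_1$ is $(b-a)/2$, and that of $z_2,\dots,z_N$ is zero. So the determinant has absolute value at least
$$\frac{b-a}2\cdot8^{-(N-1)}\frac M2\ge8^{-N}\operatorname{vol}D.\qquad\square$$

**Lemma 4.** *Let $V$ and $K$ be as in Theorem 2, let $P$ be the orthogonal projection onto $V$, and let $q=\log(4m/N)$. There is a map $\nu:\{-1,1\}^N\to B_1^m$ such that*
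$$|\det(P\nu_1(y),\dots,P\nu_N(y))|\ge\frac{c^N}{N!\operatorname{vol}K}\qquad\text{for every }y,\tag{8}$$
*the determinant being taken in $V$, and such that $\mathbb E\Phi\le q$, where*
$$\Phi(y)=\sum_{j=1}^ms_j(y),\qquad s_j(y)=\Big(\sum_{i=1}^N\nu_{ij}(y)^2\Big)^{1/2}.$$
*Here $\nu_{ij}$ is the $j$th coordinate of $\nu_i$.*

**Proof.** Note that $q\ge2$ and $(m/N)^{1/q}\le2$. Let $q'=q/(q-1)$ and $K_q=V\cap m^{1/q}B_q^m$. Meyer and Pajor [15] proved that $\operatorname{vol}(V\cap B_s^m)/\operatorname{vol}B_s^N$ is nondecreasing in $s\in[1,\infty]$. Since $\operatorname{vol}B_q^N\le C^NN^{-N/q}$, we get
$$\operatorname{vol}K_q\le C^N(m/N)^{N/q}\operatorname{vol}K\le(2C)^N\operatorname{vol}K.$$
The polar of $K_q$ in $V$ is $D=P(m^{-1/q}B_{q'}^m)$. The Bourgain–Milman inequality [3] states that $\operatorname{vol}D\cdot\operatorname{vol}K_q\ge c^N/N!$.

Apply Lemma 3 to $D$, and choose $\nu(y)\in m^{-1/q}B_{q'}^m\subset B_1^m$ with $P\nu(y)=z(y)$. Then $P\nu_i=z_i$, which gives (8).

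Burkholder's inequality [5] bounds the $L_{q'}$-norm of the square function of a real martingale by $q-1$ times the $L_{q'}$-norm of its last term. Apply it in each of the $m$ coordinates. By Hölder's inequality,
$$\mathbb E\Phi\le m^{1/q}\Big(\sum_j\mathbb Es_j^{q'}\Big)^{1/q'}\le q\,m^{1/q}\big(\mathbb E\|\nu\|_{q'}^{q'}\big)^{1/q'}\le q.\qquad\square$$

**Proof of Theorem 2.** Truncating the coordinates of the elements of $H$ increases neither the pseudo-dimension nor the distances to points of $K$. So assume that $H\subset[-1,1]^m$. Take $\nu$, $\Phi$ and $q$ from Lemma 4.

Let $x\in K$ and $h\in H$ satisfy $\|x-h\|_\infty<\epsilon$. Apply (7) to
$$Z(y)=\langle x-h,\nu(y)\rangle-\frac\epsilon q\,\Phi(y).$$
The first term is at most $\epsilon$ in absolute value, and $\mathbb E\Phi\le q$. At the resulting point $y$ we therefore have
$$0\le\sum_i|Z_i(y)|\le3\epsilon-\frac\epsilon q\,\Phi(y).$$
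Define $U_y:\mathbb R^m\to\mathbb R^N$ by $U_yf=(\langle f,\nu_i(y)\rangle)_{i\le N}$, and put $w_y=(\epsilon/q)(\Phi_i(y))_{i\le N}$. We have shown that
$$\Phi(y)\le3q,\qquad U_yx\in U_yH+w_y+3\epsilon B_1^N.\tag{9}$$
The point $y$ depends on $x$ and $h$. Once $y$ is fixed, $U_y$ and $w_y$ do not.

Now fix $y$ with $\Phi(y)\le3q$. We bound the volume of the set of $x\in V$ satisfying (9). By (8), $\Phi(y)>0$. Define a probability measure by $\mu_j=s_j(y)/\Phi(y)$. The map $U_y$ ignores the coordinates with $\mu_j=0$. As an operator from $L_2(\mu)$ to $l_2^N$ it satisfies
$$\|U_y\|_{HS}^2=\sum_{j:\,\mu_j>0}\frac{s_j(y)^2}{\mu_j}=\Phi(y)^2\le9q^2.$$
By (A) and the inequality $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$, it maps every $L_2(\mu)$-ball of radius $\epsilon/q$ into a union of $2^N$ translates of $C\epsilon B_1^N$. By (B), $H$ is covered by $(q/\epsilon)^{Cn}$ such balls. Since $\operatorname{vol}B_1^N=2^N/N!$, the set on the right of (9) is contained in a set of volume at most
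$$(q/\epsilon)^{Cn}\,\frac{(C\epsilon)^N}{N!}.$$
The determinant of $U_y$ restricted to $V$ is the one in (8). Dividing by it and summing over the at most $2^N$ points $y$ proves (4).

For (5), let $C\ge1$ be the constant in (4) and take $C_0=2C$. Then $Cn\le N/2$ and $q^{Cn}\le2^N$. Suppose that $\operatorname{dist}(F,H+S)<\epsilon\le1$. Applying (4) to each translate $H+s$, $s\in S$, gives
$$\theta^N\le2^N(C\epsilon)^N\,2^N\epsilon^{-N/2}.$$
Hence $\epsilon\ge\theta^2/(4C)^2$. Since $\theta\le1$, this proves (5). $\square$

### 4.3. Proof of Theorem 3

We add a different perturbation to each point of a net. The perturbations are large enough to decide most of the signs at any prescribed levels. They are built one binary digit at a time, so that they themselves produce few sign patterns. The digits come from a random code.

We may assume that $m\ge40n$, since otherwise the width is zero. Put $\ell=\lfloor2\log(2m)\rfloor$, and let $\Sigma$ be an alphabet of $2^n$ letters.

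**Lemma 5.** *There is a map $\gamma:\Sigma\to\{0,1\}^m$ such that, on any set of $3n$ coordinates, any prescribed values are taken by $\gamma(a)$ for at most $\ell$ letters $a$.*

**Proof.** Choose all entries independently and uniformly. The probability that the images of some $\ell+1$ letters agree on some $3n$ coordinates is at most
$$m^{3n}\,2^{n(\ell+1)}\,2^{-3n\ell}=2^{n(3\log m+1-2\ell)}<1.\qquad\square$$

**Proof of Theorem 3.** Let $\epsilon>\varepsilon_{nL}(F)$ and $\sigma>u_n(F)$. Choose a $2\epsilon$-net $\{f_a\}\subset F$, indexed by the words $a=(a_1,\dots,a_L)\in\Sigma^L$, with repetitions allowed. Put
$$\xi(a)=\sum_{i=1}^L2^{L-i}\gamma(a_i)\in\{0,\dots,2^L-1\}^m,\qquad h_a=f_a+15\sigma\,\xi(a).$$
The set $H=\{h_a\}$ satisfies $\operatorname{dist}(F,H)\le2\epsilon+15\cdot2^L\sigma$. It remains to show that $H$ cannot shatter a set $I$ of $40n$ coordinates at any levels $t\in\mathbb R^I$.

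Cover $F$ by $2^n$ balls of radius $\sigma$ in $L_2(\mu)$, where $\mu$ is uniform on $I$. Fix one ball, with centre $g$. We count the sign patterns of $h_a-t$ on $I$ for those words $a$ for which $f_a$ lies in this ball.

For each such word there is a set $I_a\subset I$ of size $n$ such that $|f_a(j)-g(j)|\le7\sigma$ on $I\setminus I_a$. Let $\tau_j$ be an integer nearest to $(t_j-g(j))/(15\sigma)$. Since $7\sigma+15\sigma/2<15\sigma$,
$$\operatorname{sgn}(h_a(j)-t_j)=\operatorname{sgn}(\xi_j(a)-\tau_j)\qquad\text{if }j\in I\setminus I_a\text{ and }\xi_j(a)\ne\tau_j.\tag{10}$$

A prefix $(a_1,\dots,a_i)$, where $0\le i\le L$, confines each $\xi_j(a)$ to a block of $2^{L-i}$ consecutive integers. Call $j\in I$ *undecided* for this prefix if the block contains $\tau_j$. At every other coordinate, $\xi_j(a)-\tau_j$ is nonzero and its sign is determined by the prefix. Call a prefix *heavy* if it has at least $3n$ undecided coordinates, and *light* otherwise.

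Suppose that a given set of $3n$ coordinates is undecided for a prefix of length $i$. On that set, each of $\gamma(a_1),\dots,\gamma(a_i)$ is prescribed by the binary digits of the numbers $\tau_j$. By Lemma 5 there are at most $\ell^i$ such prefixes. Since $\ell\ge2$ and $\ell^L\le2^n$, the number of heavy prefixes of all lengths is at most
$$M=2^{n+1}\binom{40n}{3n}.$$

The words that are themselves heavy give at most $M$ sign patterns. Every other word has a shortest light prefix. Either the empty prefix is light, or this prefix extends a heavy one by one letter. In both cases there are at most $2^nM$ possibilities for it. By (10), this prefix and the set $I_a$ determine the sign pattern outside at most $4n$ specified coordinates.

Summing over the $2^n$ balls, the total number of patterns is at most
$$2^n\left(M+2^nM\binom{40n}n2^{4n}\right)\le2^{7n+2}(40e)^{4n}<2^{37n}.$$
This is less than $2^{40n}$, so $I$ is not shattered. $\square$

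### 4.4. Proof of Corollary 1

The first assertion is (5) with $F=K$, $\theta=1$ and $S=\{0\}$.

For the second, put $Q=\lfloor\log_5(m/N)\rfloor\le N$. We may assume that $Q$ is large in terms of $\epsilon$. Otherwise we can choose $C_\epsilon$ so that $C_\epsilon n_*\ge N$ and approximate by the subspace itself.

Split $\mathbb R^N$ into $\lceil N/Q\rceil$ coordinate blocks of dimension at most $Q$. In the unit sphere of each block choose a $\frac12$-net of at most $5^Q$ points. Let $Ux\in\mathbb R^m$ list the inner products of $x$ with all these points, padded with zeros. Put $V=U\mathbb R^N$ and $K=V\cap B_\infty^m$.

If $Ux\in K$, then each block of $x$ has Euclidean norm at most 2. So $U$ is injective and $\|x\|_2\le C\sqrt{N/Q}$. Also, $U:l_2^N\to L_2(\mu)$ has Hilbert–Schmidt norm at most one for every $\mu$. By (A) and the usual volume bound,
$$u_j(K)\le C\sqrt{N/(Qj)},\qquad\varepsilon_{jL}(K)\le4\cdot2^{-jL/N}.$$
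Take $L=\lfloor\frac14\log Q\rfloor$ and $j=\lceil N\log(16/\epsilon)/L\rceil$. Since $m\le2^N$ and $N\ge Q$ is large, $(2\log(2m))^L\le2^j$. Theorem 3 gives
$$\rho_{40j}^P(K)\le\epsilon/2+CQ^{-1/4}\sqrt L\le\epsilon .$$
Finally $L\asymp\log\log(4m/N)$, so $40j\le C_\epsilon n_*$. $\square$

### 4.5. Proof of Corollary 2

Let $N=\lceil2C_0n\log\log n\rceil$ and $b=b_N(F)/2$. Then $F$ contains the ball of radius $b$ in some subspace $V$ of dimension $N+1$. Since $b\ge N^{-A}/2$, the Hölder condition gives a grid $X$ of $m\le N^C$ points with $\max_X|f|\ge\|f\|_\infty-b/2$ for all $f\in F$. By homogeneity, $\max_X|f|\ge\|f\|_\infty/2$ on $V$.

Thus restriction to $X$ is injective on $V$, and the restriction of $F$ contains $\frac b2(V|_X\cap B_\infty^m)$. For large $n$ we have $\log\log(4m)\le2\log\log n$. Hence (5) applies and gives $\rho_n^P(F)\ge c_0b/2$.

Now let $p\le2$ and take $V$ from Lemma 1. Every $f\in V$ satisfies
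$$\|\Lambda^rf\|_p\le2^{kr}\|f\|_2\le C2^{kr}k^{-1/2}\|f\|_\infty .$$
Together with $b_n\le4\varepsilon_n$ and (2), this shows that
$$b_n(W_p^r)\asymp n^{-r}(\log n)^{(d-1)r+1/2}.$$
The remaining assertions follow from Theorem 1 and the inequality $b_n\le a_n$. $\square$
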